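# A Pigeonhole Proof that Monotone DNF Is Learnable from Rarely Answered Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Eiron proved that a Monotone DNF with $t$ terms over $n$ variables can be learned exactly, in time polynomial in $t$, $n$ and $1/(1-p)$, from equivalence queries and from membership queries that go unanswered with probability $p$. We give a simpler proof. The learner starts a new search for a single term at every positive counterexample. Coin tossing limits the number of counterexamples that are useful to any one search, and the pigeonhole principle then limits the number of searches. With probability at least $1-\delta$, the learner asks

$$O\left(\left(\frac{t\,(n+\log(1/\delta))}{1-p}\right)^2\right)$$

queries. This recovers the original bound, with a better dependence on $\delta$.

## 1. Introduction

In the exact learning model of Angluin (1988), a teacher supplies counterexamples to wrong hypotheses and labels any point the learner chooses. Angluin and Slonim (1994) weakened the second assumption by withholding each label, permanently, with probability $p$. They showed that Monotone DNF remains efficiently learnable for every constant $p<1$. Bshouty and Eiron (2002) showed that even an inverse polynomial fraction of answers is enough.

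We reprove the theorem of Bshouty and Eiron. Their learner stores positive points and intersects them with each new positive counterexample. Their analysis follows, for each target term, the lightest stored point that satisfies it. It separates the iterations that discover a term from those that may improve such a point. This bookkeeping is delicate, since a stored point may satisfy several terms and lose some of them when it is improved.

Our proof needs neither the progress measure nor the case distinction. We store *every* positive counterexample as a new entry, and say that a later counterexample *hits* an entry if their intersection is positive. Each hit shrinks the entry with probability $1-p$, so an entry can be hit only about $n/(1-p)$ times. But among the entries that end up satisfying a given term, the oldest was hit whenever one of the others was created. Hence there are only about $n/(1-p)$ entries per term.

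Section 2 describes the model and the earlier work on which we draw. Section 3 states the result, and Section 4 gives the algorithm and the proof. Section 5 closes with two questions.

## 2. Preliminaries

### 2.1 Exact Learning

The learner must identify a target $f:\{0,1\}^n\to\{0,1\}$. A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. An equivalence query $\mathrm{EQ}(H)$ returns "YES" if $H\equiv f$, and otherwise a counterexample $x$ with $H(x)\ne f(x)$. The counterexample may depend arbitrarily on $f$ and on the run so far. As in the time analysis of Bshouty and Eiron (2002), an oracle call costs one step, whatever the size of the stored hypothesis.

### 2.2 Incomplete Membership Queries

Fix $0\le p<1$ and put $q=1-p$. The first time the oracle $\mathrm{MQ}^p$ is asked about a point $x$, it tosses a new, independent coin. It returns $f(x)$ with probability $q$, and "I don't know" otherwise. Later queries about $x$ receive the same reply.

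### 2.3 Monotone DNF

We order $\{0,1\}^n$ coordinatewise, and the words "above" and "below" allow equality. The intersection $x\wedge y$ is the coordinatewise "and", and the *weight* of a point is its number of ones. Let $T(z)$ be the monotone term satisfied exactly by the points $x\ge z$. The target is

$$f=T(M_1)\vee\dots\vee T(M_t).$$

Thus a point is positive exactly when it lies above some $M_i$, and every point below a negative point is negative. We assume $n,t\ge1$. The algorithm identifies the zero function with its first query.

### 2.4 Previous Results

The result to be reproved is the following. Logarithms written $\log$ are to base 2.

**Theorem 1** *(Bshouty and Eiron 2002, Theorem 2 and Lemma 7) Let $0<\delta\le 1/2$ and $K=\frac{tn}{1-p}\log\frac1\delta$. With probability at least $1-\delta$, Monotone DNF can be learned exactly from $\mathrm{EQ}$ and $\mathrm{MQ}^p$ in time $O(K^3)$, using $O(K^2)$ queries.*

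We know of no earlier proof other than theirs. Simon (2004) gives a Monotone DNF learner for a constant fraction of missing answers, and Bshouty and Owshanko (2001) treat finite automata in the same model.

Our algorithm is a variant of that of Bshouty and Eiron. From them we take the idea of querying intersections with stored points while using the hypothesis to force these queries to be new (Lemma 4). We also take their way of counting negative counterexamples (Lemma 7). Treating unanswered points as provisional terms goes back to Angluin and Slonim (1994). Intersecting positive examples is the classical way to learn one term (Valiant 1984), and Angluin, Frazier and Pitt (1992) refine a list of examples by intersection to learn Horn formulas. Our contribution is to create entries unconditionally and to bound their number by Lemmas 5 and 6. No result of these papers is used in the proof.

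The new argument also avoids a difficulty in the original one. Lemma 5 of Bshouty and Eiron (2002) argues that the least weight of a stored point above $M_i$ can fall at most $n$ times, which presumes that it never rises. It can rise. Take $M_1=1000$, $M_2=0100$ and the counterexamples $1100$, $1010$, $0111$, with all queries answered. Their algorithm replaces $1100$ by $1000$ and then stores $0111$, so the least weight above $M_2$ goes from 2 to 3. That step therefore needs a further argument. Our proof has no corresponding step.

## 3. Statement of Main Result

**Theorem 2** *There is a deterministic algorithm, given only $n$ and the oracles $\mathrm{EQ}$ and $\mathrm{MQ}^p$, that always halts with a hypothesis equivalent to $f$ and spends $O(n)$ time per query. For every $0<\delta<1$, with probability at least $1-\delta$ it asks at most $(tL)^2+1$ queries, where*

$$L=\left\lceil \frac{2}{1-p}\,\ln\frac{4^n}{\delta}\right\rceil .$$

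**Corollary 3** *Theorem 1 holds. Moreover, the expected number of queries is $O\big((tn/(1-p))^2\big)$.*

**Proof** For $\delta\le1/2$ we have $tL=O(K)$ and $n\le K$. This gives $O(K^2)$ queries and time $O(nK^2)=O(K^3)$. Next, taking $\delta=e^{-u}$ shows that, for an absolute constant $c$ and all $u>0$, the number of queries exceeds $c\,(t/q)^2(n+u)^2$ with probability at most $e^{-u}$. Its expectation is therefore at most $c\,(t/q)^2\int_0^\infty (n+u)^2e^{-u}\,du=O((tn/q)^2)$. ∎

## 4. A Simple Algorithm for Learning Monotone DNF with Incomplete Membership Queries

The algorithm, shown in Figure 1, keeps a list $B$ of *entries*. An entry is a cell holding a positive point. Its value may be overwritten, but the cell is never removed or merged with another. The set $S$ records all positive counterexamples and all points submitted to $\mathrm{MQ}^p$, whatever the reply. The set $N$ records the negative counterexamples. Each point of $S$ supplies a term of the hypothesis unless a point of $N$ refutes it.

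> **Algorithm IntersectAll**
>
> 1. Start with $B$, $S$ and $N$ empty.
> 2. Let $H$ be the disjunction of $T(z)$ over all $z\in S$ that lie below no point of $N$. Ask $\mathrm{EQ}(H)$. On "YES", output $H$ and halt. Otherwise let $x$ be the counterexample.
> 3. If $x$ is negative, add it to $N$ and go to Step 2.
> 4. If $x$ is positive:
>    - (a) For each entry of $B$, with current value $b$: add $x\wedge b$ to $S$, and if $\mathrm{MQ}^p(x\wedge b)=1$, overwrite $b$ with $x\wedge b$.
>    - (b) Add $x$ to $S$, append to $B$ a new entry with value $x$, and go to Step 2.

*Figure 1: The learning algorithm. An empty disjunction is 0. The label of a counterexample is $1-H(x)$, and we regard it as part of the oracle's reply.*

Call an execution of Step 4 a *round*, and let $R$ be the total number of rounds. Each round creates exactly one entry. By inspection, the value of an entry is always positive, always belongs to $S$, and can only move down.

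A round with counterexample $x$ **hits** an existing entry with value $b$ if $x\wedge b$ is positive. It counts as a hit whether or not the oracle answers.

**Lemma 4** *At the start of a round with counterexample $x$, no positive point $z\le x$ belongs to $S$. In particular, $R\le 2^n$.*

**Proof** A positive point $z$ lies below no point of $N$. If it were in $S$, then $T(z)$ would be a term of $H$, and $z\le x$ would give $H(x)=1$. But $x$ is a positive counterexample, so $H(x)=0$. Taking $z=x$ shows that every round adds a new point to $S$, so $R\le2^n$. ∎

**Lemma 5** *With probability at least $1-\delta$, every entry is hit fewer than $L$ times.*

**Proof** Fix $s\le 2^n$ and consider the $s$-th entry, if it is ever created. Whether a round hits this entry is determined at the start of the round. If it does, then by Lemma 4 the point $x\wedge b$ is not yet in $S$. So $x\wedge b\neq b$, and the coin of $x\wedge b$ has not yet been tossed. That coin is tossed during this round, possibly while another entry is being processed. Therefore, conditional on the run up to the start of the round, the hit is answered with probability $q$, and an answer strictly lowers the weight of the entry.

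Consider the coins of the first $L$ hits on the entry, padded with extra independent coins if there are fewer hits. By the preceding paragraph, the number $X$ of these coins that say "answer" is binomial with parameters $L$ and $q$. The weight of the entry can fall at most $n$ times, so if $L$ hits occur then $X\le n$. By Markov's inequality,

$$\Pr[X\le n]\le 2^n\,\mathbb{E}\big[2^{-X}\big]=2^n(1-q/2)^L\le 2^ne^{-qL/2}\le \delta\,2^{-n}.$$

A union bound over the $2^n$ choices of $s$ finishes the proof. ∎

**Lemma 6** *If $R>tL$, then some entry is hit at least $L$ times.*

**Proof** After the last round, each of the $R$ entries lies above one of $M_1,\dots,M_t$. By the pigeonhole principle, some $L+1$ of them lie above the same $M_i$. Entries only move down, so these have been above $M_i$ ever since their creation. Consider the oldest of them. When any of the other $L$ was created from a counterexample $x\ge M_i$, the oldest had a value $b\ge M_i$. Then $x\wedge b\ge M_i$, so that round hit the oldest entry. ∎

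**Lemma 7** *The algorithm halts after at most $R^2+1$ queries.*

**Proof** Round $r$ asks $r-1$ membership queries, for a total of $\binom R2$. A negative counterexample $x$ satisfies some term $T(z)$ of $H$. Then $z\le x$ is negative, so it entered $S$ in Step 4a. Once $x$ joins $N$, the term $T(z)$ never appears again. Hence there are at most $\binom R2$ negative counterexamples. With the $R$ positive counterexamples and the final "YES", the total is at most $2\binom R2+R+1=R^2+1$. ∎

**Proof of Theorem 2** The algorithm halts by Lemmas 4 and 7, and it halts only when $H\equiv f$. By Lemmas 5 and 6, $R\le tL$ with probability at least $1-\delta$. Lemma 7 then bounds the number of queries.

For the running time, keep $S$ and $N$ as append-only lists, allowing repetitions. These two lists form a polynomial-time evaluable representation of $H$. Each query is thus accompanied by a constant number of operations on $n$-bit vectors. ∎

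**Remark** The time analysis of Bshouty and Eiron (2002, Lemma 6) charges one step for pruning and rebuilding the formula, asking the equivalence query, and testing $H(x)$. Under that accounting, our bounds also hold with every hypothesis written as an explicit Monotone DNF and with unlabeled counterexamples. If instead every bit operation is charged, these tasks cost $O(nR^2)$ per query, since $|S|,|N|\le R^2$ and each new point is compared once with the other list. The total is then $O(nR^4)$, which is still polynomial.

## 5. Conclusion

Once every positive counterexample starts its own entry, the theorem of Bshouty and Eiron separates into two elementary facts. Lemma 5 concerns coin tosses at a single entry and never mentions the terms of the target. Lemma 6 concerns the terms and involves no probability. The argument leaves two questions untouched:

1. Can the number of queries be made linear in $t$ while remaining polynomial in $n$ and $1/(1-p)$?
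2. Does a polynomial bound survive, for inverse polynomial $1-p$, if the equivalence oracle knows in advance which membership queries will go unanswered?
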